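# The Complexity of the Regularized Output-to-Output Gain of Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized cyclic output-to-output gain measures how much damage a stealthy attack can cause. For a system with $n$ states, the Hamiltonian method computes it with about $n^3$ operations per iteration, however sparse the system is. We show that $n^{3/2+o(1)}$ arithmetic operations suffice, with high probability, for sparse stable positive systems and for sparse diagonally dominant networks with signed weights. We assume a fixed number of inputs, polynomially bounded data and conditioning, and inverse-polynomial regularization and accuracy. Under the $k$-Cycle hypothesis of fine-grained complexity, the exponent $3/2$ is optimal, even for approximating the gain of a single-input positive system within a polynomial factor. The gain is then strictly harder to compute than the $H_\infty$-norm of a positive system. In the same sense, the exponent is $1$ for undirected networks, and $2$ for general sparse stable systems with polynomially bounded gain and a fixed number of inputs and outputs.

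## 1. Introduction

An attack on a control system is dangerous when it causes large damage while leaving little trace in the anomaly detector. The *output-to-output gain* (OOG) quantifies this trade-off [2]. Its standard formulation is a semidefinite program with an $n\times n$ matrix variable, which is out of reach for large networks.

Two lines of work address this. The first exploits positivity, through diagonal matrix variables [3] or linear programs [4]. It is modelled on the $H_\infty$-norm, which for a stable positive system equals the static gain [5]. With one input, that norm can be computed in almost-linear time [6].

The second is due to Arnström and Teixeira [1]. They introduce the *regularized cyclic* OOG (RCOOG) and compute it by extending the Hamiltonian method of [7]. In their experiments on positive networks, a diagonal variable gives errors of more than 900% in the worst case. Their own method is accurate, but it solves dense eigenvalue problems of size $2n$. Large-scale methods for the $H_\infty$-norm, such as [8], do use sparsity, but in general they guarantee only a local peak of the frequency response.

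This leaves open how far the computation can be scaled, and whether positivity makes the RCOOG as cheap as the $H_\infty$-norm. We settle both questions, up to a standard hypothesis on detecting cycles in graphs. For sparse systems with a fixed number of inputs, polynomially bounded data and conditioning, and inverse-polynomial regularization and accuracy, we prove the following.

1. The RCOOG of a stable positive system, or of a signed diagonally dominant network, can be computed by a randomized algorithm in $n^{3/2+o(1)}$ operations. For undirected networks, $n^{1+o(1)}$ operations suffice (Theorem 1 and Algorithm 1).
2. Under the $k$-Cycle hypothesis, no exponent below $3/2$ works for all inverse-polynomial regularizations. This holds for positive systems with scalar signals, even if a polynomial approximation factor is allowed (Theorem 2).
3. For general stable systems with polynomially bounded gain and a fixed number of outputs, the optimal exponent is $2$ under the same hypothesis (Theorem 3).

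Positivity therefore saves a factor $\sqrt n$ and, conditionally, no more. The cost in item 1 is below that of writing down the variable of the semidefinite program.

Section 2 defines the gain and the class of networks. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 concludes, and the appendices prove two auxiliary propositions.

## 2. Output-to-output gains of networks

### 2.1. Preliminaries

We study real systems

$$\dot x=Ax+Bu,\qquad y_p=C_px+D_pu,\qquad y_r=C_rx+D_ru,$$

with $n$ states, $m$ inputs and $A$ Hurwitz. Here $u$ is the attack, $y_p$ the performance output and $y_r$ the residual. The transfer functions from $u$ to the two outputs are $G_p$ and $G_r$. The total number of nonzero entries in the six matrices is $E\ge n$, and *sparse* means $E=O(n)$. The system is *positive* if all entries other than the diagonal of $A$ are nonnegative.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $^*$ for the conjugate transpose. Absolute values of matrices and inequalities between vectors are entrywise.

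An *operation* is an arithmetic operation, square root or comparison of real numbers. The notation $\tilde O$ hides powers of logarithms.

### 2.2. The regularized cyclic output-to-output gain

**Definition 1 (RCOOG [1]).** For $\epsilon>0$, the RCOOG $\gamma$ is the supremum of $\|y_p\|_{\mathscr L_2}^2$ over all $u$ with $\|y_r\|^2_{\mathscr L_2}+\epsilon\|u\|^2_{\mathscr L_2}\le1$, $x(0)=0$ and $x(t)\to0$.

The terminal condition holds automatically, because $A$ is Hurwitz and $u\in\mathscr L_2$. Parseval's theorem gives

$$\gamma=\sup_{\omega\ge0}\varphi\big(G_p(i\omega),G_r(i\omega)\big),\qquad \varphi(F_p,F_r)\triangleq\max_{u\ne0}\frac{\|F_pu\|^2}{\|F_ru\|^2+\epsilon\|u\|^2}.\tag{1}$$

The function $\varphi$ is the square of the largest generalized singular value used in [1]. There, the regularization ensures that a Hamiltonian matrix exists. Here, it makes $\gamma$ insensitive to small additive errors.

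**Lemma 1.** *Let $0<\tau\le1/2$. Suppose that $G_p(i\omega)$ and $G_r(i\omega)$ are each changed by at most $\tau\sqrt\epsilon$ in norm, for every $\omega\ge 0$. Then the new value $\hat\gamma$ of (1) satisfies $|\sqrt{\hat\gamma}-\sqrt\gamma|\le2\tau(1+\sqrt\gamma)$.*

*Proof.* Fix $\omega$ and $u\neq0$. Let $a$ and $b$ be the square roots of the numerator and denominator in (1). Since $b\ge\sqrt\epsilon\|u\|$, both change by at most $\tau b$. Hence $a/b$ changes by at most $\tau(1+a/b)/(1-\tau)\le2\tau(1+\sqrt\gamma)$. ∎

### 2.3. Networks

Let $\bar A$ be obtained from $A$ by replacing each off-diagonal entry with its absolute value.

**Definition 2 (Network).** The system is a *network* if $\bar A$ is Hurwitz. A network is *$c$-bounded* if the following are all at most $n^c$: the absolute values of the entries of the system matrices and of $\bar A^{-1}$, the numbers of inputs and outputs, $\epsilon$, and $1/\epsilon$.

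Throughout, $c$ is an arbitrary fixed constant, and implied constants may depend on it.

**Remark 1.** Every stable positive system is a network. So is every system in which $-A$ is strictly diagonally dominant with positive diagonal, whatever the other signs are. This includes the systems $A=-(L+I)$ in the experiments of [1], where $L$ is an in-degree Laplacian. For these, the entries of $A^{-1}$ are bounded by $1$.

**Lemma 2 (Normal form).** *With high probability and in $En^{o(1)}$ operations, a $c$-bounded network can be transformed, without changing $\gamma$ or $E$, so that*

$$A=N-I,\qquad |N|v\le(1-\beta)v,\qquad |N|^Tv\le(1-\beta)v,\tag{2}$$

*with known $v>0$ and $0<\beta<1$. The numbers $1/\beta$, $v_i$, $1/v_i$ and all matrix entries are bounded by $n^{O(1)}$. A symmetric $A$ stays symmetric.*

*Proof.* Put $U=n^c$. The matrix $-\bar A$ is a nonsingular M-matrix, so it has a positive diagonal and a nonnegative inverse. By [6, Theorem 2], a linear system in such a matrix can be solved to inverse-polynomial residual in $En^{o(1)}$ operations, with high probability, when the matrix and its inverse are polynomially bounded.

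We thus find $\xi,\eta$ such that all entries of $-\bar A\xi$ and $-\bar A^T\eta$ lie in $[\frac12,\frac32]$. If $A$ is symmetric, we take $\eta=\xi$. The entries of $\xi$ and $\eta$ then lie in $[\frac1{2U},\frac32nU]$, so $-\bar A\xi\ge\xi/(3nU)$ and $-\bar A^T\eta\ge\eta/(3nU)$.

Let $T=\operatorname{diag}(\sqrt{\eta_i/\xi_i})$ and $v=T\xi=T^{-1}\eta$. Replace $A,B,C_p,C_r$ by $TAT^{-1}/U$, $TB/U$, $C_pT^{-1}$, $C_rT^{-1}$. This only rescales the frequency axis. The new matrix $N$ satisfies $|N|=I+T\bar AT^{-1}/U$, which gives (2) with $\beta=1/(3nU^2)$. ∎

For a network in normal form we write

$$M\triangleq I-N,\qquad R(\omega)\triangleq(i\omega I+M)^{-1}.$$

The Schur test applied to (2) gives $\|N\|\le1-\beta$. Therefore $M+M^T\succ0$ and

$$\|R(\omega)\|\le\frac1{|1+i\omega|-1+\beta}\le\frac1\beta.\tag{3}$$

In particular, $\gamma\le n^{O(1)}$.

## 3. Subquadratic Computation of the RCOOG

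We cover the frequency axis by intervals on which $R(\omega)B$ is close to a polynomial of low degree, and maximize (1) on each interval. Section 3.1 limits the number of intervals and Section 3.2 limits the cost of each. Section 3.3 combines the two.

### 3.1. Counting resonances

A Taylor expansion of $R$ at $\omega$ is accurate on an interval of length about $1/\|R(\omega)\|$. Short intervals are thus needed only near sharp resonances, and a network has few of these.

**Proposition 1.** *Assume (2), and let $0<g\le\Omega/12$. Suppose that $\omega_1,\dots,\omega_r\in[\Omega,2\Omega]$ are pairwise at least $200g$ apart and that $\|R(\omega_j)\|\ge1/g$ for all $j$. Then $r\le24ng/\Omega$.*

*Proof.* See Appendix A. ∎

The spacing alone gives $r=O(\Omega/g)$, so the two bounds together give $r=O(\sqrt n)$.

**Remark 2.** The closest classical result is the theorem of Dmitriev and Dynkin [9], which keeps each eigenvalue of an $n$-state Markov generator at an angle of at least $\pi/n$ from the imaginary axis. See [10] for recent refinements. We need to count resolvent peaks instead, since a non-normal matrix can have a large resolvent far from its spectrum.

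### 3.2. Solving shifted systems

The fast solvers in [6, 11] treat real matrices, whereas $R(\omega)$ involves a complex shift. We handle the shift by combining recursive preconditioning, as in [11], with the sparsifiers of [12].

**Proposition 2.** *Consider a network as produced by Lemma 2, and let $n^{-O(1)}\le\delta\le\beta/10$. After a randomized preprocessing of $En^{o(1)}$ operations, the following holds with high probability. For every $\omega\in\mathbb R$ and $y\in\mathbb C^n$, a deterministic routine $\mathrm{Solve}(\omega,y)$ uses $En^{o(1)}$ operations and returns $x$ with*

$$\|(i\omega I+M)x-y\|\le\delta\|y\|.\tag{4}$$

*Proof.* See Appendix B. ∎

### 3.3. A subquadratic algorithm

In Algorithm 1, Solve is applied to a matrix column by column.

---

**Algorithm 1.** Computing the RCOOG of a network.

**Input:** a network in the form (2), regularization $\epsilon$, accuracy $\delta\le\beta/10$.
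**Output:** an approximation $\hat\gamma$ of the RCOOG.

1. Set $q\leftarrow\lceil\log_2(1/\delta)\rceil$ and $\hat\gamma\leftarrow\varphi(D_p,D_r)$. Make a list containing $[0,\beta]$ and the octaves $[2^j\beta,2^{j+1}\beta]$ for all $j\ge0$ with $2^j\beta\le2/\delta$.
2. If the list is empty, **return** $\hat\gamma$. Otherwise remove an interval $[\omega_0-h,\omega_0+h]$ from it.
3. Set $X_0\leftarrow B$ and $X_j\leftarrow\mathrm{Solve}(\omega_0,hX_{j-1})$ for $j=1,\dots,q$.
4. If $\|X_j\|_F>\frac12\|X_{j-1}\|_F$ for some $j$, add the two halves of the interval to the list and go to Step 2.
5. With $\hat X(t)=h^{-1}\sum_{j=1}^q(-it)^{j-1}X_j$, set
$$\hat\gamma\leftarrow\max\Big\{\hat\gamma,\ \max_{-1\le t\le1}\varphi\big(C_p\hat X(t)+D_p,\ C_r\hat X(t)+D_r\big)\Big\}$$
and go to Step 2.

---

The steps have the following properties.

**(Step 1)** The list covers $[0,2/\delta]$. At higher frequencies, (3) gives $\|R(\omega)\|\le\delta$, and the algorithm replaces $R(\omega)B$ by zero.

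**(Steps 3–4)** By (4), $\|X_j\|_F\le(1+\delta)h\|R(\omega_0)\|\,\|X_{j-1}\|_F$. An interval is therefore split only if

$$\|R(\omega_0)\|>\frac1{4h}.\tag{5}$$

Suppose that it is not split, and put $Y_j=(i\omega_0I+M)X_j-hX_{j-1}$. A telescoping sum gives

$$\big(i(\omega_0+ht)I+M\big)\hat X(t)-B=-(-it)^qX_q+h^{-1}\sum_{j=1}^q(-it)^{j-1}Y_j .$$

Here $\|X_q\|_F\le\delta\|B\|_F$ and $\|Y_j\|_F\le\delta h2^{1-j}\|B\|_F$. Using (3), we get

$$\|\hat X(t)-R(\omega_0+ht)B\|\le3\delta\|B\|_F/\beta,\qquad -1\le t\le1.\tag{6}$$

This bound holds on the entire interval, so no peak can be missed.

**(Step 5)** Let $F_p(t)$ and $F_r(t)$ be the two arguments of $\varphi$. For a level $\lambda$ and real $t$, define

$$\Phi_\lambda(t)=\lambda\big(F_r(t)^*F_r(t)+\epsilon I\big)-F_p(t)^*F_p(t).$$

This is a Hermitian $m\times m$ matrix polynomial of degree less than $2q$. The maximum over $t$ is below $\lambda$ exactly when $\Phi_\lambda(0)\succ0$ and $\det\Phi_\lambda$ has no zero in $[-1,1]$. This is a local version of the Hamiltonian test in [1]. Sturm's theorem decides it in $(mq)^{O(1)}$ operations, and forming $\Phi_\lambda$ costs $O(m^2q^2E)$. We evaluate the maxima in Steps 1 and 5 to accuracy $n^{-c}/2$ by bisection on $\lambda$.

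**Lemma 3.** *Algorithm 1 processes $O(\sqrt n\log(1/\delta))$ intervals. If $A$ is symmetric, it processes $O(\log(1/\delta))$ intervals.*

*Proof.* There are $O(\log(1/\delta))$ initial intervals, so it suffices to count the splits inside each. By (3) and (5), a split requires $h>\beta/4$. Hence $[0,\beta]$ contributes at most one.

Consider an octave $[\Omega,2\Omega]$ and its subintervals with $h=2^{-l}\Omega$, where $l\ge1$. There are $2^{l-1}$ of them, and their centres are $2h$ apart. For $l\ge6$, order the centres of those that are split and keep every 400th, starting with the first. By (5), Proposition 1 applies to these with $g=4h$. So $O(n2^{-l})$ intervals of this size are split. The octave therefore contributes

$$O\Big(\sum_{l\ge1}\min\{2^l,n2^{-l}\}\Big)=O(\sqrt n)$$

splits. If $A$ is symmetric, then $\|R(\omega_0)\|\le1/\omega_0$. A split then requires $h>\Omega/4$, which happens at most once per octave. ∎

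**Theorem 1.** *Fix $c$. The RCOOG of a $c$-bounded network can be computed to within $n^{-c}$, with high probability, in*

$$m^{O(1)}\,E\,n^{1/2+o(1)}$$

*operations. If $A$ is symmetric, $m^{O(1)}En^{o(1)}$ operations suffice.*

*Proof.* Apply Lemma 2 and run Algorithm 1 with $\delta=n^{-c'}$. By (6) and the discussion of Step 1, the algorithm evaluates (1) for frequency responses that are uniformly within $\delta n^{O(1)}$ of the true ones. Both $\gamma$ and $1/\epsilon$ are at most $n^{O(1)}$. By Lemma 1, the resulting error is at most $n^{-c}/2$ when $c'$ is large enough in terms of $c$. The bisections add at most $n^{-c}/2$ and take $O(\log n)$ steps each.

Each interval needs $mq=O(m\log n)$ calls to Solve and at most one bisection. By Proposition 2, it costs $m^{O(1)}En^{o(1)}$ operations. Lemma 3 bounds the number of intervals. ∎

**Remark 3.** The bound (6) and Lemma 3 hold for any solver that satisfies (4). With a sparse direct solver, Algorithm 1 needs $O(\sqrt n\log n)$ factorizations.

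## 4. Lower Bounds

We now relate the RCOOG to cycle detection. For fixed $k$, a cycle of length $k$ in a directed graph with $\mu$ edges can be found in $\mu^{2-\Theta(1/k)}$ time [13]. The following hypothesis says that the exponent must tend to $2$; see [14, 15].

**Hypothesis ($k$-Cycle).** *For every $\eta>0$ there is a $k$ such that no randomized algorithm decides in $O(\mu^{2-\eta})$ time whether a directed graph with $\mu$ edges has a cycle of length $k$.*

When we call an exponent optimal, we take the hypothesis in the model of Section 2.1. Our reductions output rational numbers with $O(\log n)$ bits, so they also apply to the word-RAM model in which it is usually posed.

### 4.1. Positive systems

**Theorem 2.** *Let $0<\eta<1/2$ and $\rho>0$. Consider $c$-bounded positive systems with scalar $u,y_p,y_r$ and $E\le3n$. Suppose that, for every fixed $c$, a randomized algorithm distinguishes $\gamma\le3$ from $\gamma\ge n^\rho$ for these systems in $O(n^{3/2-\eta})$ operations. Then, for every fixed $k$, directed $k$-cycles can be detected in $\tilde O(\mu^{2-\eta})$ operations, and the $k$-Cycle hypothesis is false.*

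The idea is to give each of $\sqrt\mu$ nodes its own frequency. At that frequency, the attack enters the graph at the node and is read at the same node $k$ steps later. Positive filters necessarily also pass low frequencies, so we let the residual detect those.

*Proof.* We may assume that $\mu$ is large and that the graph has at most $2\mu$ nodes.

*Closed walks.* We use colour coding [16]. Colour the nodes randomly by residues modulo $k$, and keep only the edges that increase the colour by one. Every closed walk of length $k$ is now a cycle, and a given $k$-cycle survives with probability at least $k^{-k}$. It thus suffices to detect closed walks of length $k$ in a constant number of such graphs.

Split the nodes into $O(\sqrt\mu)$ groups of size $K=\lceil\sqrt\mu\rceil$, padding with isolated nodes. Fix one group and label its nodes $1,\dots,K$. Let $P_{lj}$ be $\mu^{-k}$ times the number of walks of length $k$ from $j$ to $l$ in the whole graph. Then $\sum_{j,l}P_{lj}\le1$. We must decide whether some $P_{jj}$ is nonzero, in which case it is at least $\mu^{-k}$.

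*Filters.* Put

$$b=8(K+1),\quad d=\lceil(k+\rho)\log_2\mu\rceil,\quad\theta=2^{-d},\quad a=bd,\quad\phi_j=\frac{j\pi}{K+1}.$$

Define the polynomials

$$w(\zeta)=\Big(\frac{1+\zeta+\dots+\zeta^{b-1}}b\Big)^d=\sum_{t=0}^aw_t\zeta^t,$$

$$g_j(\zeta)=\tfrac12w(e^{i\phi_j}\zeta)+\tfrac12w(e^{-i\phi_j}\zeta),\qquad f_j=w+g_j.$$

The coefficients $f_{j,t}=w_t(1+\cos t\phi_j)$ of $f_j$ are nonnegative and sum to at most $2$.

Let $|\zeta|\le1$ have argument $\phi\in[-\pi,\pi]$. Then $|w(\zeta)|\le1$. Since $|1-\zeta|\ge|\phi|/\pi$, we also have $|w(\zeta)|\le(2\pi/(b|\phi|))^d$. This is at most $\theta$ when $|\phi|\ge\pi/(2K+2)$. The angles $0,\pm\phi_1,\dots,\pm\phi_K$ are at least $\pi/(K+1)$ apart on the circle. Hence

$$\text{at most one of the } 2K+1 \text{ numbers } |w(\zeta)|,\ |w(e^{\pm i\phi_j}\zeta)| \text{ exceeds }\theta.\tag{7}$$

For $j\ne l$, this gives $|g_jg_l|\le\theta$. From $f_jf_l=w(w+g_j+g_l)+g_jg_l$ we obtain

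$$|f_j(\zeta)f_l(\zeta)|\le3|w(\zeta)|+\theta,\qquad j\ne l,\quad|\zeta|\le1.\tag{8}$$

*The system.* Every state obeys $\dot x=-x+(\text{its drive})$. There are three blocks of states.

- An input chain $\alpha_0,\dots,\alpha_{a^2}$. The state $\alpha_0$ is driven by $u$, and $\alpha_i$ by $\alpha_{i-1}$.
- Copies $0,\dots,k$ of the node set. Each edge of the graph joins consecutive copies with weight $1/\mu$. Node $j\le K$ of copy $0$ is driven by $\sum_tf_{j,t}\alpha_{at}$.
- An output chain $\sigma_{a^2},\dots,\sigma_0$, in which $\sigma_{i-1}$ is driven by $\sigma_i$. In addition, node $l\le K$ of copy $k$ drives $\sigma_{at}$ with weight $f_{l,t}$.

Set $y_p=\sigma_0$, $y_r=3\sum_tw_t\alpha_{at}$ and $\epsilon=\theta^2$. With $\zeta=(1+s)^{-a}$, the transfer functions are

$$G_p(s)=\frac1{(1+s)^{k+3}}\sum_{j,l}P_{lj}f_j(\zeta)f_l(\zeta),\qquad G_r(s)=\frac{3w(\zeta)}{1+s}.$$

The system is positive. It is stable because $A+I$ is nilpotent. It has $n=\Theta(a^2)=\Theta(\mu\log^2\mu)$ states. Apart from the diagonal and the chain links, it has $O(Ka+k\mu)=o(n)$ nonzero entries, so $E\le3n$. The entries of $-A^{-1}$ are sums of path weights and are at most $4$. The system is therefore $c$-bounded with $c=2(k+\rho)+1$.

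*No closed walk.* Suppose that all $P_{jj}$ vanish. Then (8) gives $|G_p(i\omega)|\le|G_r(i\omega)|+\sqrt\epsilon$ for all $\omega$. Hence $\gamma\le2$.

*A closed walk.* Suppose that $P_{jj}\ge\mu^{-k}$, and take $\omega=\tan(\phi_j/a)$. Then

$$(1+i\omega)^{-1}=re^{-i\phi_j/a},\qquad r=\cos(\phi_j/a)\ge e^{-\pi^2/a^2},$$

where we used $\cos x\ge e^{-x^2}$ for $|x|\le1$. It follows that

$$w(e^{i\phi_j}\zeta)=w(r^a)\ge r^{a^2}\ge e^{-\pi^2}>\theta .$$

By (7), we have $|w(\zeta)|\le\theta$ and $|f_l(\zeta)|\le2\theta$ for $l\ne j$. Also $|f_j(\zeta)|\ge\frac12e^{-\pi^2}-\frac32\theta$. Since $\theta\le\mu^{-k-\rho}$, there is an absolute constant $c_0>0$ such that, for large $\mu$,

$$|G_p(i\omega)|\ge r^{k+3}\big(\mu^{-k}|f_j(\zeta)|^2-4\theta\big)\ge c_0\mu^{-k}.$$

On the other hand, $|G_r(i\omega)|^2+\epsilon\le10\theta^2$. Hence $\gamma\ge c_0^2\mu^{2\rho}/10\ge2n^\rho$.

*Cost.* Approximate $w_t$ and $f_{j,t}$ by nonnegative rationals with $O(\log n)$ bits, so that $G_p$ and $G_r$ change by at most $\theta/100$ on the imaginary axis. By Lemma 1, the two cases become $\gamma\le3$ and $\gamma\ge n^\rho$.

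Each system is built in $\tilde O(\mu)$ operations. Run the assumed algorithm $O(\log\mu)$ times on each of the $O(\sqrt\mu)$ systems and take majorities. The total cost is $\tilde O(\mu^{1/2}\mu^{3/2-\eta})$. ∎

**Remark 4.** The $H_\infty$-norms of the systems above can be computed in $n^{1+o(1)}$ operations [5, 6]. Under the hypothesis, no method of that cost approximates the RCOOG of all polynomially bounded positive systems within a fixed polynomial factor.

### 4.2. General sparse systems

Without the network structure, a sharp filter needs only two states, and the exponent rises to $2$.

**Theorem 3.** *Consider stable systems with a fixed number of inputs and outputs, whose matrix entries, $1/\epsilon$ and $\gamma$ are bounded by $n^c$.*

*(a) The RCOOG can be computed to within $n^{-c}$ in $O(nE+n^2\log n)$ operations.*

*(b) Let $0<\eta<1$ and $\rho>0$. Suppose that, for every fixed $c$, one can distinguish $\gamma\le1$ from $\gamma\ge n^\rho$ in $O(n^{2-\eta})$ operations when the signals are scalar, $E\le3n$ and $G_r=0$. Then the $k$-Cycle hypothesis is false.*

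When $G_r=0$, we have $\gamma=\|G_p\|_\infty^2/\epsilon$, so (b) is also a lower bound for the $H_\infty$-norm. Part (a) uses classical tools, cf. [17, 18], and relies on exact arithmetic.

*Proof.* (a) Compute $A^jB$ for $j<2n$, and from these the Markov parameters, in $O(nE)$ operations. The Berlekamp–Massey algorithm recovers each entry of $G_p$ and $G_r$ in $O(n^2)$ operations. Clear denominators and apply the test of Step 5 on the whole real line. The determinant has degree $O(n)$, so each of the $O(\log n)$ bisection steps costs $O(n^2)$.

(b) Follow the proof of Theorem 2 with all nodes in one group. Let $\theta$ be the largest power of two not exceeding $\mu^{-2k-1-\rho}$, and let $\epsilon=\theta^2$. Replace the two chains by the resonators

$$f_j(s)=\frac{\theta s/2}{s^2+\theta s/2+j^2},$$

with one copy from $u$ to node $j$ of copy $0$, and one from node $j$ of copy $k$ to $y_p$. Then

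$$G_p(s)=(1+s)^{-k-1}\sum_{j,l}P_{lj}f_j(s)f_l(s).$$

After adding decoupled stable states, we have $n=\Theta(\mu)$ and $E\le3n$.

For $\omega\ge0$ we have $|f_j(i\omega)|\le1$, with equality at $\omega=j$, and $|f_j(i\omega)|\le\theta$ when $|\omega-j|\ge1/2$. In particular, $\gamma\le\theta^{-2}\le n^{O(1)}$. If all $P_{jj}$ vanish, then $|G_p(i\omega)|\le\theta$ and $\gamma\le1$. If $P_{jj}>0$, then at $\omega=j$,

$$|G_p(i\omega)|\ge(3\mu)^{-k-1}(\mu^{-k}-\theta).$$

So $\gamma$ is at least a constant times $\mu^{2\rho}$, which exceeds $n^\rho$ for large $\mu$. A constant number of calls to the assumed algorithm therefore detects $k$-cycles in $O(\mu^{2-\eta})$ operations. ∎

## 5. Conclusion

For polynomially bounded sparse networks with a fixed number of inputs, the RCOOG can be computed in $n^{3/2+o(1)}$ operations. Under the $k$-Cycle hypothesis, this exponent is optimal already for positive systems. Both bounds have the same source: a network with $n$ states can separate about $\sqrt n$ frequencies.

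The results are asymptotic, and we have not tested Algorithm 1 numerically. Theorem 1 does not cover the unregularized gain, or the finite-horizon gain described by a nonnegative storage function. It would be useful to know whether either can be computed in subquadratic time.

## Appendix A. Resonances of networks

Assume (2) and define the Hermitian matrices

$$S=\tfrac12(M+M^T)\succ0,\qquad H=\tfrac i2(M-M^T).$$

Then $M=S-iH$ and $M^T=S+iH$.

### Subspaces with little damping

We use the following inequality of Obrechkoff [19]; see also [20].

**Property 1.** *A polynomial of degree $n$ with positive coefficients has at most $2n\alpha/\pi$ zeros, counted with multiplicity, in the sector $|\arg t|\le\alpha$, for $0<\alpha\le\pi/2$.*

We apply it to $\det(M+tM^T)$. For Laplacians of Eulerian graphs, this polynomial and the positivity of its coefficients appear in the work of Murasugi and Stoimenow [21].

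**Lemma 4.** *Let $Q\ge1$. If $x^*Hx\ge Q\,x^*Sx$ on a subspace $\mathcal V\subseteq\mathbb C^n$, then $\dim\mathcal V\le n/Q$.*

*Proof.* By (2), both $M'=\operatorname{diag}(v)M\operatorname{diag}(v)$ and its transpose are strictly row diagonally dominant with positive diagonal. Expand $\det(M'+tM'^T)$ by linearity in the rows. Each coefficient is a sum of determinants of matrices whose $i$th row is the $i$th row of $M'$ or of $M'^T$. These real matrices are again strictly row diagonally dominant with positive diagonal, so their determinants are positive. Hence $\det(M+tM^T)$ has degree $n$ and positive coefficients.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S^{-1/2}HS^{-1/2}$. Then

$$\det(M+tM^T)=\det S\,\prod_j\big(1-i\lambda_j+t(1+i\lambda_j)\big).$$

By the min–max theorem, at least $\dim\mathcal V$ of the $\lambda_j$ are at least $Q$. Each of these gives a zero $(\lambda_j+i)/(\lambda_j-i)$ with argument in $(0,\alpha]$, where $\alpha=2\arctan(1/Q)\le\min\{\pi/2,2/Q\}$. Their conjugates are zeros too. Property 1 now gives $2\dim\mathcal V\le4n/(\pi Q)$. ∎

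### Proof of Proposition 1

Order the frequencies increasingly. Choose unit vectors $x_j$ such that $y_j=(i\omega_jI+M)x_j$ has norm at most $g$. Then $x_j^*Sx_j=\operatorname{Re}x_j^*y_j\le g$, so $|x_l^*Sx_j|\le g$ by the Cauchy–Schwarz inequality. The identity

$$x_l^*y_j+y_l^*x_j=i(\omega_j-\omega_l)\,x_l^*x_j+2x_l^*Sx_j$$

shows that, for $l\ne j$,

$$|x_l^*x_j|\le\frac{4g}{|\omega_j-\omega_l|}\le\frac1{50|j-l|}.$$

Let $X$ and $Y$ have columns $x_j$ and $y_j$, and put $F=X^*X-I$. Then $\|F\|_F^2\le r\pi^2/7500\le r/600$. The positive semidefinite $r\times r$ matrix

$$600F^2+g^{-2}Y^*Y+g^{-1}X^*SX$$

therefore has trace at most $3r$. At least $r/2$ of its eigenvalues are at most $6$. Let $\mathcal U$ be the span of the corresponding eigenvectors. For a unit vector $u\in\mathcal U$ and $x=Xu$, we have

$$\|Fu\|\le0.1,\qquad\|Yu\|\le\sqrt6\,g,\qquad x^*Sx\le6g,\qquad0.9\le\|x\|^2\le1.1.$$

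In particular, $\mathcal V=X\mathcal U$ has dimension at least $r/2$.

With $\Lambda=\operatorname{diag}(\omega_j)$, we have $MX=Y-iX\Lambda$. Hence

$$x^*Mx=x^*Yu-i\,u^*(I+F)\Lambda u.$$

Since $\Omega I\preceq\Lambda\preceq2\Omega I$ and $g\le\Omega/12$, this gives

$$x^*Hx=-\operatorname{Im}x^*Mx\ge\Omega-0.2\,\Omega-2.6\,g\ge\frac\Omega2\ge\frac\Omega{12g}\,x^*Sx.$$

Lemma 4 with $Q=\Omega/(12g)$ yields $r/2\le12ng/\Omega$. ∎

## Appendix B. Shifted linear systems

### Sparse approximations of powers

Call a nonnegative matrix $W$ of size $2n$ *balanced* if $Wv=W^Tv=v$ for a known $v>0$ with $v_i,1/v_i\le n^{O(1)}$. The Schur test gives $\|W\|\le1$. The *weights* $v_iW_{ij}v_j$ define an Eulerian graph with degrees $v_i^2$, and $W$ is its normalized adjacency matrix.

We use the sparsification theorem for random walks of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [12, Theorem 1.11 and Section 4.6]. We need only the following special case, with their error parameter set to $1/4$.

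**Property 2.** *Let $W$ be balanced with $e$ nonzero entries. Suppose that its graph is strongly connected, has a loop at each node, and has integer weights bounded by $n^{O(1)}$ after a common scaling. Let $\ell\le n^{O(1)}$. With high probability, one can compute in $\tilde O(e)$ operations a balanced $\tilde W$, with the same $v$ and $\tilde O(n)$ nonzero entries, such that for all complex $x,y$,*

$$|x^*(\tilde W-W^\ell)y|\le\tfrac1{16}\Big(\|x\|^2-\|(W^\ell)^Tx\|^2+\|y\|^2-\|W^\ell y\|^2\Big).$$

As observed in [12], such an approximation survives multiplication by a complex scalar of modulus at most one. We need this fact in the following form.

**Lemma 5.** *Let $W$ be any balanced matrix with $e$ nonzero entries, and let $\ell\le n^{O(1)}$. With high probability, one can compute in $\tilde O(e)$ operations a balanced $\tilde W$ with $\tilde O(n)$ nonzero entries and the following property. For every complex $|z|\le1-\beta$, the matrices*

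$$L=I-zW^\ell,\qquad\tilde L=I-z\tilde W,\qquad\Gamma=\tfrac12(L+L^*)$$

*satisfy $\beta I\preceq\Gamma\preceq2I$ and $\|\Gamma^{-1/2}(I-L\tilde L^{-1})\Gamma^{1/2}\|\le1/2$.*

*Proof.* The bounds on $\Gamma$ follow from $\|W\|\le1$.

We first round the weights. Given nonnegative row and column sums with equal totals, greedy filling produces a nonnegative matrix with those sums and $O(n)$ nonzero entries. Round all weights down to multiples of a small $\vartheta>0$. Use greedy filling to raise the $i$th row and column sums to $\vartheta\lceil v_i^2/\vartheta\rceil$. Then add all loops and a cycle through all nodes, each with weight $\vartheta$.

Each weight has changed by $O(n\vartheta)$ and each degree has increased by at most $3\vartheta$. The new normalized adjacency matrix $W'$ thus satisfies

$$\|W'^\ell-W^\ell\|\le\ell\|W'-W\|\le\beta/100$$

for a suitable $\vartheta=n^{-O(1)}$. Let $\tilde W$ be the result of applying Property 2 to $W'$.

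Let $\Gamma'$ be the Hermitian part of $I-zW'^\ell$, so that $\Gamma'\preceq1.01\,\Gamma$. For every $y$,

$$2y^*\Gamma'y\ge2\|y\|^2-2\|y\|\,\|W'^\ell y\|\ge\|y\|^2-\|W'^\ell y\|^2,$$

and the same holds with $W'^\ell$ transposed. Property 2 therefore gives

$$|x^*(\tilde L-L)y|\le\tfrac{1.01}8\big(x^*\Gamma x+y^*\Gamma y\big)+\tfrac\beta{100}\|x\|\|y\|.$$

So $\|\Gamma^{-1/2}(\tilde L-L)\Gamma^{-1/2}\|\le1/3$. The Hermitian part of $\Gamma^{-1/2}\tilde L\Gamma^{-1/2}$ is then at least $\frac23I$, and the inverse of this matrix has norm at most $3/2$. The claim follows from $I-L\tilde L^{-1}=(\tilde L-L)\tilde L^{-1}$. ∎

### Proof of Proposition 2

*Reduction to a balanced matrix.* Write $N=N_+-N_-$ with $N_\pm\ge0$ and $N_++N_-=|N|$. By (2), the two vectors with entries

$$v_i\big((1-\beta)v-|N|v\big)_i\qquad\text{and}\qquad v_i\big((1-\beta)v-|N|^Tv\big)_i$$

are nonnegative, and they have equal totals. Greedy filling gives $Z\ge0$ with $O(n)$ nonzero entries such that $|N|+2Z$ and its transpose both map $v$ to $(1-\beta)v$. Put

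$$W_0=\frac1{1-\beta}\begin{bmatrix}N_++Z&N_-+Z\\N_-+Z&N_++Z\end{bmatrix},\qquad V=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix},\qquad z_0=\frac{1-\beta}{1+i\omega}.$$

Then $W_0$ is balanced, $V^TV=I$, and

$$V^T(I-z_0W_0)=(1+i\omega)^{-1}(i\omega I+M)V^T.$$

If $\|(I-z_0W_0)x-Vy\|\le\delta\|y\|$, then $V^Tx/(1+i\omega)$ satisfies (4). It thus suffices to solve systems in $I-z_0W_0$ to relative residual $\delta$.

*Preprocessing.* Let $\ell=2^{\lceil\sqrt{\log_2n}\rceil}$. Choose $J=O(\sqrt{\log n})$ with $(1-\beta)^{\ell^J}\le\delta$. For $j<J$, obtain $W_{j+1}$ from $W_j$ by Lemma 5. The degrees grow by at most $3\vartheta$ at each level, so one value of $\vartheta$ serves all levels. These matrices do not depend on $\omega$. Put $z_{j+1}=z_j^\ell$.

*Recursion.* We define routines $\mathrm{Solve}_j$ that solve $(I-z_jW_j)x=y$ to relative residual $\delta$. Since $|z_J|\le\delta$, the routine $\mathrm{Solve}_J$ simply returns $y$.

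For $j<J$, let $L=I-z_{j+1}W_j^\ell$ and $\tilde L=I-z_{j+1}W_{j+1}$, with $\Gamma$ as in Lemma 5. Starting from $x'=0$, repeat

$$x'\leftarrow x'+\mathrm{Solve}_{j+1}(y-Lx').$$

One step changes the residual $r=y-Lx'$ into $(I-L\tilde L^{-1})r-L\tilde L^{-1}f$ for some $f$ with $\|f\|\le\delta\|r\|$. By Lemma 5, it multiplies $\|\Gamma^{-1/2}r\|$ by at most

$$\tfrac12+\tfrac32\,\delta\sqrt{2/\beta}\le\tfrac34 .$$

After $O(\log n)$ steps, $\|y-Lx'\|\le\delta\|y\|$. The routine returns

$$x=\sum_{t=0}^{\ell-1}(z_jW_j)^tx'.$$

Since $(I-z_jW_j)x=Lx'$, this vector has the required residual.

*Cost.* Applying $L$, or forming $x$, takes at most $\ell$ products with $W_j$. The cost $T_j$ of $\mathrm{Solve}_j$ thus satisfies $T_j\le O(\log n)\big(\tilde O(\ell E)+T_{j+1}\big)$. Hence

$$T_0\le\tilde O(\ell E)\,\big(O(\log n)\big)^J=E\,2^{O(\sqrt{\log n}\,\log\log n)}=En^{o(1)}.\qquad∎$$
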